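# Quantifying the Simplicity Bias of ReLU Networks via Region Counts: One Bit per Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are believed to prefer simple functions, but the strength of this preference is rarely known exactly. We determine it when simplicity is measured by the region count, the number of intervals of constant prediction between two inputs. A random two-layer ReLU network of any width has more than $m$ regions with probability at most $2^{-m}e^{O(m^{1/3})}$. The base $2$ is exact whenever $m$ grows more slowly than the width, so each region costs one bit of prior probability. Consequently, a learning rule whose output is $I$ bits from the initialization in relative entropy produces at most $I+O((1+I)^{1/3})$ regions on average. At infinite width, the cost is one bit at every depth, and it remains one bit after finitely many steps of kernel SGD with generic learning rates.

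## 1 Introduction

An overparameterized network can represent very complicated classifiers, yet the ones it produces tend to be simple. Part of this tendency comes from the optimizer. Another part is present at initialization, since random weights give some functions far more probability than others (Valle-Pérez et al., 2019; De Palma et al., 2019).

Li et al. (2025) study simplicity through the *region count*, building on Somepalli et al. (2022). They report that the average count on segments between training points correlates strongly with the generalization gap. For two-layer ReLU networks, they bound it in terms of the learning rate.

We ask how strongly the architecture itself penalizes this quantity: **how much prior probability does one more region cost?** Asymptotically, it costs a factor of exactly two. Our contributions are the following.

1. We prove a tail bound $2^{-m}e^{O(m^{1/3})}$ for two-layer networks, uniformly in the width and input dimension. We prove a lower bound with the same rate whenever $1\ll m\ll\text{width}$.
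2. We deduce an inequality between region count and relative entropy for arbitrary learning rules. Its leading constant on a segment is optimal.
3. At infinite width, we show that the rate is independent of depth and survives kernel training.

## 2 Related Works

**Simplicity Bias of Random Networks.** Valle-Pérez et al. (2019) give evidence that the prior probability of a function decays exponentially in its descriptional complexity, and connect this to PAC-Bayes bounds. De Palma et al. (2019) show that the predictions of wide random networks are typically stable under bit flips. We obtain an exact rate for a geometric measure of complexity.

**Region Counts of Neural Networks.** Hanin and Rolnick (2019) bound the expected number of linear pieces along a line. Chen et al. (2018) write a random two-layer network as an integrated random walk, and we use their representation in angular coordinates. Expected numbers of crossings, boundary volumes and activation switches are computed by Kogan et al. (2025), Di Lillo et al. (2025), and Özkan and Hirsch (2026). Such first moments give tails of order $1/m$. The deterministic bound of Li et al. (2025) counts active neurons, so it is proportional to the width at initialization. We know of no earlier exponential tail bound that is uniform in the width.

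**Zeros of Random Processes.** Priya (2020) bounds overcrowding probabilities for stationary Gaussian processes with all spectral moments finite. ReLU processes have an infinite fourth spectral moment. The closest results to ours concern integrated Brownian motion. McKean (1963) found the law of its successive crossing speeds, which we use for our lower bounds. The number $2$ is implicit in that law. It also appears as a branch point in the partial survival exponent of Burkhardt (2000) and De Smedt et al. (2001).

These results do not control a finite network, because weak convergence does not preserve exponentially small probabilities. Our upper bound works directly at finite width. It uses two classical tools, the logarithmic kernel of Grunsky (1939) and the quasi-invariance of the Dirichlet integral (Beurling and Ahlfors, 1956).

## 3 Motivation

The mean region count of a random classifier says little about its architecture.

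**Example 1.** Let two inputs make an angle $\Theta$. A Gaussian linear classifier separates them with probability $\Theta/\pi$, so its mean region count is $1+\Theta/\pi$. Rice's formula gives the same mean for an infinitely wide bias-free ReLU network of any depth.

The tails do distinguish models. A linear classifier never has three regions on a segment. A Gaussian process with the Gaussian kernel has more than $m$ regions with probability $\exp(-\Omega(m^2\log m))$ (Priya, 2020), so its cost per region is unbounded. We show that ReLU networks have a finite cost per region.

## 4 Preliminary

**Definition 4.1 (Region Count).** For $f:\mathbb R^d\to\mathbb R$, let $R=R(x_a,x_b,f)$ be the number of maximal intervals of the segment $[x_a,x_b]$ on which $\mathbf 1\{f>0\}$ is constant.

The angle between $x_a$ and $x_b$ is denoted by $\Theta\in(0,\pi)$. As in Li et al. (2025), we consider
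$$f_W(x)=\sum_{j=1}^p a_j\sigma(w_j^\top x),\qquad \sigma(u)=\max(u,0).$$
Hidden biases can be included by appending a constant coordinate to $x$. Rescaling either layer by a positive factor does not change $R$.

**Assumption 4.2.** All weights are independent and $w_j\sim\mathcal N(0,\mathrm{Id})$. The $a_j$ have a common symmetric law with $\mathbb E a^2<\infty$ and $\mathbb E|a|^{-2/3}<\infty$.

This covers the $\pm1$ outer weights of Li et al., as well as Gaussian and uniform ones.

In the plane spanned by $x_a,x_b$, set $e(t)=(\cos t,\sin t)$ and $e^\perp(t)=(-\sin t,\cos t)$. By homogeneity, we may replace the segment by the arc $e([0,\Theta])$. The projection of $w_j$ is $(-1)^{\epsilon_j}r_je^\perp(s_j)$, where $\epsilon_j$ is a fair bit, $r_j$ has density $re^{-r^2/2}$, and $s_j$ is uniform on $[0,\pi)$. These variables are independent. With $z_j=a_jr_j$, we have $f_W(e(t))=F_G(t)$, where
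$$F_g(t)=g\cdot e(t)+\sum_{s_j<t}z_j\sin(t-s_j),\qquad G=-\sum_j\epsilon_jz_je^\perp(s_j).\tag{1}$$

We call $(s_j,z_j)$ a *kink*, and write $Z(g)$ for the number of zeros of $F_g$ in $[0,\Theta]$. For fixed kinks and almost every $g$, the zeros are simple and avoid the kinks and endpoints. Then $F_g$ has $Z(g)+1$ regions.

## 5 Each Region Costs One Bit

### 5.1 The Bias from Initialization

**Theorem 5.1.** Under Assumption 4.2, for every width $p$ and every $m\ge1$,
$$\mathbb P(R>m)\le 2^{-m}e^{Cm^{1/3}}.$$
The constant $C$ depends only on the law of $a$ and on an upper bound $\Theta_0<\pi$ for $\Theta$.

**Theorem 5.2.** Under Assumption 4.2, fix $\Theta$ and let $m\to\infty$ with $m/p\to0$. Then
$$\frac1m\log_2\mathbb P(R>m)\longrightarrow-1.$$

Some restriction on $m/p$ is necessary, because $R\le p+2$.

Theorem 5.1 also constrains trained networks. Let $P$ be the law of the initial weights. Let $Q$ be any other law, possibly depending on the training set.

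**Corollary 5.3.** Suppose the inputs $x_1,\dots,x_N$ have pairwise angles at most $\Theta_0<\pi$. With $I=\mathrm{KL}(Q\|P)/\ln2$,
$$\mathbb E_{W\sim Q}\,R(x_i,x_j,f_W)\le I+C(1+I)^{1/3}$$
for every pair, and hence for the average over pairs. The constant does not depend on $N$, $d$ or $p$. For a single pair, the coefficient of $I$ cannot be reduced.

Thus the relative entropy that bounds the generalization gap in PAC-Bayes theory also bounds the region count. For example, if $Q$ is the prior conditioned on fitting the labels, then $I=-\log_2P(\text{fit})$.

### 5.2 Theoretical Explanations

The proofs are in Appendix A. The upper bound starts by treating the linear part $g$ in (1) as a free parameter.

**Lemma 5.4.** Few linear parts produce many zeros. For $m\ge6$,
$$V_p(m):=\mathbb E\,\mathrm{Leb}\{g\in\mathbb R^2:Z(g)\ge m\}\le p\,2^{-m}e^{Cm^{1/3}}.$$

We express the integral of $\binom Zk$ through powers of an operator acting on crossing slopes. Up to a curvature error, that operator has norm at most one at every width. The base $2$ then comes from $\binom m{\lfloor m/2\rfloor}\ge2^m/(m+1)$.

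The lower bound uses integrated Brownian motion $X$, whose derivative $X'$ is a standard Brownian motion. Its *state* is $(X,X')$.

**Lemma 5.5.** Let $\mathcal K\subset\mathbb R^2$ be compact and $O\subset\mathbb R^2$ nonempty and open. For large $n$, uniformly over initial states in $\mathcal K$,
$$\mathbb P\big(X\text{ changes sign at least }n\text{ times in }(0,1),\ (X,X')(1)\in O\big)\ge2^{-n}e^{-Cn^{2/3}}.$$

We apply this lemma with fixed $n$ on about $m/n$ consecutive blocks. Weak convergence is then needed only for one block at a time.

## 6 Depth and Kernel Training Leave the Cost Unchanged

Put
$$\chi(\theta)=\arccos\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
The infinite-width limit of a bias-free ReLU network with $L\ge1$ hidden layers is, up to scale, the centered Gaussian process $f_0$ with covariance $|x||x'|\cos\chi^{\circ L}(\angle(x,x'))$ (Cho and Saul, 2009; Lee et al., 2018). In the kernel regime (Jacot et al., 2018), SGD on the quadratic loss with batches $B_t$ is
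$$f_{t+1}=f_t-\frac{\eta_t}{|B_t|}\sum_{i\in B_t}K(\cdot,x_i)\big(f_t(x_i)-y_i\big).$$

**Assumption 6.1.** The data, batches and learning rates are fixed, and:

1. The inputs are unit vectors, and any three or fewer are linearly independent.
2. $K(x,x')/(|x||x'|)$ is a $C^2[0,\pi]$ function of $\angle(x,x')$.
3. $|B_t|/\eta_t$ is not an eigenvalue of $(K(x_i,x_j))_{i,j\in B_t}$.

The map $\chi$ is smooth on $[0,\pi]$, because $1-\cos\chi(\theta)$ is $\theta^2$ times a positive analytic function and $\chi\le\pi/2$. The neural tangent kernel is a polynomial in the iterates of $\chi$ and their cosines, so it satisfies condition 2. Condition 3 excludes finitely many learning rates at each step.

**Theorem 6.2.** Under Assumption 6.1, fix $L\ge1$, $T\ge0$ and two distinct training inputs. Then
$$\lim_{m\to\infty}\frac1m\log_2\mathbb P\big(R(x_a,x_b,f_T)>m\big)=-1.$$

Hyperparameters can change typical region counts, as Li et al. observe. In this regime, they change the tail only by a subexponential factor.

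## 7 Conclusions and Future Directions

The prior of a ReLU network charges one bit for each decision region on a segment. This is an asymptotic rate, and it does not predict the small counts measured in experiments. Our finite-width results concern two layers and binary labels. Deep networks of finite width, multiclass prediction, and the tail after feature learning remain open.

## Appendix A. Proof

Positive constants $c,C$ may change between lines. They never depend on $p$, $m$ or $k$. For a function $\rho$ on $\mathbb R^2$, let $A[\rho]$ be the operator on $L^2(\mathbb R)$ with kernel $|v|^{1/2}\rho(-v,v')|v'|^{1/2}$.

### A.1 A Contraction Inequality

Let $\psi(r)$ be either $1-\mathbb E\cos(rz_1)$ or $r^2/2$. Define
$$\Psi(r)=\int_0^r\psi,\qquad \Lambda_0(\xi)=\int_0^1\psi\big((1-u)\xi_1+u\xi_2\big)\,du=\frac{\Psi(\xi_1)-\Psi(\xi_2)}{\xi_1-\xi_2}.$$
In the first case, $1-\Lambda_0$ is the characteristic function of $z_1(1-U,U)$, with $U$ uniform on $[0,1]$. This vector has a density and finite variance. In the second case, $\Lambda_0$ is a positive definite quadratic form. In both cases,
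$$c\min(1,|\xi|^2)\le\Lambda_0(\xi)\le C|\xi|^2.\tag{2}$$
The function $e^{-\tau\Lambda_0}$ is the characteristic function of a compound Poisson or Gaussian law. Apart from a possible atom at the origin, this law has a density $\rho^0_\tau$.

**Lemma A.1.** In both cases, $\big\|\int_0^\infty A[\rho^0_\tau]\,d\tau/\tau\big\|\le1$.

*Proof.* **Step 1: growth of $\Psi$.** We claim that
$$\Psi(r)\le r\psi(r)\le3\Psi(r)\qquad(r>0).\tag{3}$$
This is clear for $\psi=r^2/2$. For $a=\pm1$, integration by parts gives $\psi=rD$, where $D(r)=\int_0^\infty\sin(rs)e^{-s^2/2}ds$. Since $D'=1-rD$ and $D(0)=0$,
$$\Psi=r-D,\qquad \frac{D(r)}r=\int_0^1e^{-r^2(1-u^2)/2}\,du.$$
Thus $\psi/r^2$ decreases, which proves the right inequality. Also $D/r\ge(1-e^{-r^2})/r^2\ge1/(1+r^2)$, which proves the left one. For general $a$, the two functions become $\mathbb E\psi(|a|r)$ and $\mathbb E[\Psi(|a|r)/|a|]$, so (3) is preserved.

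**Step 2: the quadratic form.** The operator's kernel is nonnegative, symmetric, and invariant under $(v,v')\mapsto(-v,-v')$. Replacing $u(v)$ by $\sqrt{(u(v)^2+u(-v)^2)/2}$ preserves the norm and does not decrease the quadratic form. By approximation and Fatou's lemma, it suffices to consider even nonnegative $u\in C_c^\infty(\mathbb R\setminus\{0\})$.

Write $h(v)=|v|^{1/2}u(v)=\int e^{i\xi v}\mu(d\xi)$. The signed measure $\mu$ has a Schwartz density and total mass $h(0)=0$. By Frullani's integral, the quadratic form equals
$$\iint\int_0^\infty\big(e^{-\tau\Lambda_0}-e^{-\tau}\big)\frac{d\tau}\tau\,d\mu\,d\mu=-\iint\log\Lambda_0\,d\mu\,d\mu=\mathcal E(\Psi_*\mu)-\mathcal E(\mu),$$
where $\mathcal E(\nu)=-\iint\log|x-y|\,\nu(dx)\nu(dy)$. All these integrals converge absolutely by (2).

**Step 3: comparison of energies.** Let $\nu$ be a finite signed measure on $\mathbb R\subset\mathbb R^2$ with mass zero and absolutely convergent energy. We use the standard identities
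$$\mathcal E(\nu)=\int_0^\infty|\hat\nu(v)|^2\frac{dv}v=2\pi\sup_\varphi\frac{(\int\varphi\,d\nu)^2}{\int_{\mathbb R^2}|\nabla\varphi|^2},\tag{4}$$
where $\varphi$ ranges over nonzero compactly supported Lipschitz functions. The first follows from $-\log|x|=\int_0^\infty(\cos vx-\cos v)\,dv/v$. The second follows from Plancherel's theorem and $\int(v^2+w^2)^{-1}dw=\pi/|v|$.

The homeomorphism $\Phi(x)=\Psi(|x|)x/|x|$ of $\mathbb R^2$ extends $\Psi$. At radius $r$, its derivative has singular values $\psi(r)$ and $\Psi(r)/r$. By (3), $\|D\Phi\|^2\le3\det D\Phi$. Therefore $\int|\nabla(\varphi\circ\Phi)|^2\le3\int|\nabla\varphi|^2$, and (4) gives $\mathcal E(\Psi_*\mu)\le3\mathcal E(\mu)$.

The quadratic form is thus at most $2\mathcal E(\mu)=2\int_0^\infty h^2\,dv/v=\|u\|^2$. ∎

### A.2 Proof of Lemma 5.4

First let the $s_j$ form a Poisson process of rate $p/\pi$, with independent marks $z_j$. Put $M_k=\int\mathbb E\binom{Z(g)}k\,dg$.

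**Step 1: a Kac–Rice formula.** For $0<\theta\le\Theta$, let
$$Y_\theta=(Y_{\theta,1},Y_{\theta,2})=\frac1{\sin\theta}\sum_{s_j<\theta}z_j\big(\sin(\theta-s_j),\ \sin s_j\big).$$
Let $\rho_\theta$ be the density of its law away from the origin, and set $q_\theta(v,v')=\rho_\theta(-v,v')/\sin\theta$. We claim that
$$M_k=\int_{0<t_1<\dots<t_k<\Theta}\int_{\mathbb R^k}\prod_{i=1}^k|v_i|\prod_{i=1}^{k-1}q_{t_{i+1}-t_i}(v_i,v_{i+1})\,dv\,dt.\tag{5}$$

Fix the kinks. The conditions $F_g(t)=0$ and $F_g'(t)=v$ mean that $g=ve^\perp(t)-\sum_{s_j<t}z_je^\perp(s_j)$. Between kinks, this map has Jacobian $|v|$. The area formula therefore turns integration over $g$ and summation over a zero $t_1$ into integration against $|v_1|\,dv_1dt_1$.

Move the time origin to $t_1$. The function becomes $F(\theta)=(v_1+Y_{\theta,1})\sin\theta$. Its slope at a zero is $Y_{\theta,2}$, and $\partial_\theta Y_{\theta,1}=Y_{\theta,2}/\sin\theta$. For nonnegative $h,\varphi$, the area formula gives
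$$\begin{aligned}\mathbb E\int h(v_1)\sum_{\theta>0:F(\theta)=0}\varphi(\theta,F'(\theta))\,dv_1&=\int\mathbb E\big[h(-Y_{\theta,1})\varphi(\theta,Y_{\theta,2})|Y_{\theta,2}|\big]\frac{d\theta}{\sin\theta}\\&=\iiint h(v)q_\theta(v,v')|v'|\varphi(\theta,v')\,dv\,dv'd\theta.\end{aligned}$$
The function $\varphi$ may also depend on the kinks after $\theta$. These are independent of $Y_\theta$, so $\varphi$ is then replaced by its expectation. Iterating proves (5).

**Step 2: estimates uniform in $p$.** Put $\tau=(p/\pi)\sin\theta$ and $\phi_\theta(v)=|v|^{1/2}\int\rho_\theta(-v,v')|v'|\,dv'$. We claim that
$$\|A[\rho_\theta]\|\le C,\qquad\|A[\rho_\theta]-A[\rho^0_\tau]\|\le C\theta^2,\qquad\|\phi_\theta\|^2\le C\tau.\tag{6}$$

Let $\kappa=1-\cos\theta$. The map $(z,s)\mapsto y=z(\sin(\theta-s),\sin s)/\sin\theta$ has Jacobian $|z|/\sin\theta$, and $z^2=(y_1+y_2)^2-2\kappa y_1y_2$. When $a=\pm1$, the mark $z$ has density $|z|e^{-z^2/2}/2$. Scaling by $a$ shows that $Y_\theta$ has characteristic function $e^{-\tau\Lambda_\kappa}$, where
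$$\Lambda_\kappa(\xi)=\mathbb E\int\big(1-\cos(a\,\xi\cdot y)\big)\nu_\kappa(y)\,dy,\qquad\nu_\kappa(y)=\tfrac12e^{-(y_1+y_2)^2/2+\kappa y_1y_2}\mathbf 1\{y_1y_2>0\}.$$
At $\kappa=0$, this is the function $\Lambda_0$ from the first case of A.1.

Now treat $\kappa\in[0,1-\cos\Theta]$ and $\tau>0$ as independent parameters. Since $1-\cos\Theta<2$, both $\nu_\kappa$ and $\partial_\kappa\nu_\kappa$ have uniform Gaussian decay. With $J_\kappa=|\nabla\Lambda_\kappa|+|\nabla\partial_\kappa\Lambda_\kappa|$, we obtain
$$\Lambda_\kappa\ge\Lambda_0,\qquad|\partial_\kappa\Lambda_\kappa|\le C\min(1,|\xi|^2),\qquad J_\kappa\le C|\xi|,$$
$$\|J_\kappa\|_{L^2(\mathbb R^2)}\le C,\qquad\|\partial_1\Lambda_\kappa(\cdot,0)\|_{L^1(\mathbb R)}\le C.$$
The last two norms are invariant under dilation, so it suffices to check them for $a=1$. The $L^2$ bound is Plancherel's theorem. For the $L^1$ bound, $y_1$ times the first marginal of $\nu_\kappa$ is bounded in $H^1(\mathbb R)$, so its Fourier transform is bounded in $L^1$.

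Together with (2), these bounds give
$$|\nabla e^{-\tau\Lambda_\kappa}|+|\partial_\kappa\nabla e^{-\tau\Lambda_\kappa}|\le C\tau J_\kappa e^{-c\tau\min(1,|\xi|^2)}.$$
The squared $L^2$ norm of the right side is at most
$$C\tau^2\int_{\mathbb R^2}|\xi|^2e^{-c\tau|\xi|^2}d\xi+C\tau^2e^{-c\tau}\le C.$$
The Hilbert–Schmidt norm of $A[\rho]$ is at most $\||y|\rho\|_2\le C\|\nabla\hat\rho\|_2$, and an atom at the origin does not affect this gradient. This proves the first bound in (6). Integration over $\kappa\in[0,1-\cos\theta]$ proves the second.

For the third, let $\bar\rho_\theta$ be the first marginal of $\rho_\theta$. Fourier inversion, split at $|\xi|=1$, gives
$$\sup_v|v|\bar\rho_\theta(v)\le\int\tau|\partial_1\Lambda_\kappa(\xi,0)|e^{-\tau\Lambda_\kappa(\xi,0)}d\xi\le C.$$
By Cauchy–Schwarz, $\|\phi_\theta\|^2\le C\,\mathbb EY_{\theta,2}^2\le C\tau$.

**Step 3: conclusion.** For $\lambda\ge1$, let $U_\lambda=\int_0^\Theta e^{-\lambda\theta}A[\rho_\theta]\,d\theta/\sin\theta$. For $\theta\le1$ we have $e^{-\lambda\theta}\le\cos\theta$, so $e^{-\lambda\theta}d\theta/\sin\theta\le d\tau/\tau$. Positivity of the kernels, Lemma A.1 and (6) give
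$$\|U_\lambda\|\le1+C\int_0^1\theta e^{-\lambda\theta}d\theta+Ce^{-\lambda}\le1+C\lambda^{-2}.$$
For $k\ge3$, use $\phi_\theta$ for the first and last gaps in (5). The other gaps sum to at most $\Theta$, so
$$M_k\le\Theta e^{\lambda\Theta}\Big(\int_0^\Theta\frac{\|\phi_\theta\|}{\sin\theta}d\theta\Big)^2\|U_\lambda\|^{k-3}\le Cp\,e^{\lambda\Theta+Ck/\lambda^2}.$$
Take $\lambda=k^{1/3}$ and $k=\lfloor m/2\rfloor$. Dividing by $\binom mk\ge2^m/(m+1)$ proves the bound for Poisson kinks.

In the network, the number of kinks in $[0,\Theta]$ is $\mathrm{Bin}(p,\alpha)$ with $\alpha=\Theta/\pi<1$. Given their number, the kinks have the same law in both models. By Stirling's formula,
$$\frac{\mathbb P(\mathrm{Bin}(p,\alpha)=n)}{\mathbb P(\mathrm{Poi}(p\alpha)=n)}=\frac{\mathbb P(\mathrm{Poi}(p-p\alpha)=p-n)}{\mathbb P(\mathrm{Poi}(p)=p)}\le\frac C{\sqrt{1-\alpha}}.$$
The bound therefore transfers to the network. ∎

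### A.3 Proofs of Theorem 5.1 and Corollary 5.3

Call neuron $j$ *linear* if $\epsilon_j=1$ and $s_j>\Theta$. Such a neuron is active on the whole arc.

The vector $z_je^\perp(s_j)$ is distributed as $a$ times a standard planar Gaussian. Since $\mathbb E|a|^{-2/3}<\infty$, Minkowski's inequality puts its density in $L^{3/2}$. The same holds after conditioning on the neuron being linear. By Hausdorff–Young, both characteristic functions lie in $L^3$.

For centered vectors with this property and finite covariance, sums of $n\ge3$ independent copies have bounded densities. The normalized densities converge uniformly to a Gaussian density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). In either case, the density $d_n$ of the sum thus satisfies
$$d_n\le C/n\quad(n\ge3),\qquad d_n(x)\ge c_M/n\quad(|x|\le M\sqrt n,\ n\text{ large}).\tag{7}$$

*Proof of Theorem 5.1.* Enlarging the arc cannot decrease $R$, so take $\Theta=\Theta_0$. We may assume $m\ge6$. Let $c_1>0$ be a small constant.

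**Case $m\le c_1p$.** Except with probability $e^{-cp}\le2^{-m}$, there are at least $cp\ge3$ linear neurons. Condition on their indices and on all other neurons. This fixes the kinks in the arc, while $G$ has density at most $C/p$ by (7). Hence
$$\mathbb P(R>m)\le2^{-m}+CV_p(m)/p,$$
and Lemma 5.4 applies.

**Case $m>c_1p$.** Factors polynomial in $p$ can now be absorbed into $e^{Cm^{1/3}}$. Rank the neurons by decreasing $s_j$. The bits $\epsilon_j$, read in this order, are independent fair bits and are independent of the kinks.

There are fewer than three ones with probability at most $(p+1)^22^{-p}$. Since $R\le p+2$, this event contributes at most $2(p+1)^22^{-m}$.

Otherwise, condition on the ordered bits and let $l$ be the position of the third one. Each value of $l$ has probability at most $l^22^{-l}$. Let $t_*$ be the smaller of $\Theta$ and the kink position of rank $l+1$, with $t_*=0$ if $l=p$. The label changes at most once between consecutive kinks. Thus $R>m$ forces at least $m-l-1$ changes on $[0,t_*]$.

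Take a union bound over the indices of the neurons carrying the first three ones. For a correct choice, the network on $[0,t_*]$ agrees with the function $F_g$ built from the other $p-3$ kinks. Here $g$ is minus the sum of the three selected vectors $z_je^\perp(s_j)$, plus a function of the other kinks and the ordered bits. After dropping the constraint on the three ranks, (7) shows that $g$ has bounded density given the other kinks.

The conditional probability of $R>m$ is therefore at most $Cp^3V_{p-3}(m-l-1)$ if $m-l\ge7$. Otherwise we bound it by $1\le2^7\,2^{-(m-l)}$. Summing over $l$ gives
$$\sum_{l\le p}l^22^{-l}\cdot Cp^4\,2^{-(m-l)}e^{Cm^{1/3}}\le Cp^7\,2^{-m}e^{Cm^{1/3}}.\qquad∎$$

*Proof of Corollary 5.3.* Theorem 5.1 gives $\mathbb E_P[2^Re^{-C'R^{1/3}}]\le C'$ for a suitable $C'$. The inequality $\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\varphi$ and Jensen's inequality yield
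$$\mathbb E_QR\le I+C(\mathbb E_QR)^{1/3}+C.$$
Hence $\mathbb E_QR\le C(1+I)$, and substituting this back proves the bound.

For optimality, take $p=m^2$ and $Q=P(\cdot\mid R>m)$. Then $\mathbb E_QR>m$, while Theorem 5.2 gives $I=(1+o(1))m$. ∎

### A.4 Proofs of Lemma 5.5 and Theorem 5.2

We use the following results of McKean (1963) and Goldman (1971). Integrated Brownian motion started at $(0,v)$, with $v\ne0$, first returns to zero at time $v^2\tau$ with speed $|v|H$. The law of $(H,\tau)$ does not depend on $v$, and
$$\mathbb P(H\in dh)=\frac3{2\pi}\frac{h^{3/2}}{1+h^3}\,dh,\qquad\mathbb P(\tau>t)\le Ct^{-1/4}.$$
By the strong Markov property, successive returns give independent copies $(H_i,\tau_i)$.

*Proof of Lemma 5.5.* Weight the law of each pair by $2/H_i$. This gives a probability measure $\tilde{\mathbb P}$ under which $\log H_i$ has the symmetric density $3/(2\pi\cosh(3x/2))$. Since $\mathbb EH^{-2}<\infty$, Cauchy–Schwarz gives $\tilde{\mathbb P}(\tau_i>t)\le Ct^{-1/8}$.

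Put $u=n^{2/3}$. Let $E$ be the event that $|\log(H_1\cdots H_i)|\le u$ and $\tau_i\le e^u$ for all $i\le n$. Kolmogorov's inequality and a union bound give $\tilde{\mathbb P}(E)\to1$. For large $n$, therefore,
$$\mathbb P(E)=2^{-n}\tilde{\mathbb E}[H_1\cdots H_n;E]\ge2^{-n-1}e^{-u}.$$

Choose a small box $\mathcal B\subset\{x>0\}$ near $(0,-3/2)$. From any state in $\mathcal B$, with probability at least $1/2$, the process hits zero within unit time at a speed in $[1,2]$.

Put $\delta=e^{-2u}$. The density of the state at time $1/3$ is bounded below near the origin, uniformly over starting points in $\mathcal K$. With probability at least $c\delta^4$, that state lies in $\{(\delta^3x,\delta v):(x,v)\in\mathcal B\}$. By scaling, with probability at least $1/2$ the process then hits zero within time $\delta^2$, at a speed in $[\delta,2\delta]$.

On $E$, the next $n$ crossings take total time at most $4n\delta^2e^{3u}=o(1)$ and end at a speed below $1$. From there, the state at time $1$ lies in $O$ with probability bounded below. Multiplying these bounds proves the lemma. ∎

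*Proof of Theorem 5.2.* Theorem 5.1 gives the upper bound. For the lower bound, fix a large $n$ and set
$$J=\lceil m/n\rceil,\qquad\ell=\max\{1/m,\sqrt{m/p}\},\qquad\Delta=\ell/J,\qquad\beta^2=\frac{p\Delta}\pi\,\mathbb Ez_1^2.$$
Then $\ell\to0$, $p\Delta\to\infty$ and $\Delta\ge m^{-2}$. Divide $[0,\ell]$ into $J$ blocks of length $\Delta$. Fix $g$ in $\mathcal G=[-\beta\Delta,\beta\Delta]\times[-\beta,\beta]$. A block *succeeds* if:

- $F_g$ changes sign at least $n$ times in it;
- at its right endpoint, $(F_g/(\beta\Delta),F_g'/\beta)\in[-1,1]^2$;
- its kinks satisfy $\sum(1+z_j^2)\le2(1+\mathbb Ez_1^2)p\Delta/\pi$.

Condition on the kinks of the preceding blocks, and suppose those blocks all succeeded. They contain $o(p)$ kinks. The remaining kinks are independent, with positions uniform on an interval of length $\pi-o(1)$. The third requirement therefore holds with probability tending to one.

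Rescale the current block to $[0,1]$. By Donsker's theorem, the partial sums $W$ of the marks $z_j/\beta$ converge to Brownian motion. The rescaled function $X=F_g/(\beta\Delta)$ satisfies $dX'=-\Delta^2X\,dt+dW$. It thus converges to integrated Brownian motion along any subsequence on which its initial state converges.

With $O=(-1,1)^2$, the event in Lemma 5.5 is open under uniform convergence of states. By the portmanteau theorem and compactness of $[-1,1]^2$, the conditional success probability is eventually at least $\pi_n=2^{-n-1}e^{-Cn^{2/3}}$. This holds uniformly in $g$, the block and the successful history. The event $S_g$ that all blocks succeed therefore has probability at least $\pi_n^J$.

It remains to bound the density of $G$ at $g$. Condition on the kinks in $[0,\ell]$ and their indices, and suppose $S_g$ holds. Let $G'$ be the contribution to $G$ of the neurons with $s_j\le\Theta$. Its conditional mean is
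$$-\tfrac12\sum_{s_j<\ell}z_je^\perp(s_j)=\tfrac12\big(g-F_g(\ell)e(\ell)-F_g'(\ell)e^\perp(\ell)\big)=O(\sqrt p).$$
Its conditional variance is at most $\sum_{s_j<\ell}z_j^2+p\,\mathbb Ez_1^2=O(p)$.

With conditional probability at least $1/2$, we thus have $|g-G'|\le C\sqrt p$ and at least $cp$ linear neurons. These neurons contribute $G-G'$. By (7), the conditional density of $G$ at $g$ is at least $c/p$. Consequently,
$$\mathbb P(R>m)\ge\frac cp\int_{\mathcal G}\mathbb P(S_g)\,dg\ge c\Delta^2\pi_n^J\ge cm^{-4}\pi_n^J.$$
Hence $\liminf m^{-1}\log_2\mathbb P(R>m)\ge-1-Cn^{-1/3}$. Let $n\to\infty$. ∎

### A.5 Proof of Theorem 6.2

We need two more lemmas.

**Lemma A.2.** Let $X(t)=x+vt+bt^2/2+\int_0^tB$, with $B$ a standard Brownian motion. Let $Z$ count its zeros in $[0,\pi]$. For $m\ge6$, uniformly in $b\in\mathbb R$,
$$\iint\mathbb P(Z\ge m)\,dx\,dv\le Cm2^{-m}.$$

*Proof.* The derivation of (5) applies with $\theta$ in place of $\sin\theta$. For the first zero, use the area formula in $x$ and then translate $v$. The kernel is the Gaussian transition density from $(0,v)$ to $(0,v')$:
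$$q_\theta(v,v')=\frac{\sqrt3}{\pi\theta^2}e^{-2(v^2+vv'+v'^2)/\theta}\,e^{b(v'-v)-b^2\theta/2}.$$
For $b=0$, this is $\rho^0_\theta(-v,v')/\theta$ in the second case of A.1.

Write $\theta_i=t_{i+1}-t_i$. For $k\ge3$, the factors involving $b$ multiply to
$$e^{b(v_k-v_1)-b^2(t_k-t_1)/2}\le e^{v_1^2/(2\theta_1)+v_k^2/(2\theta_{k-1})}.$$
Absorb this bound into the first and last kernels. Each is then at most $C\theta^{-2}e^{-(v^2+v'^2)/(2\theta)}$. Integrating against $|v'|\,dv'$ and multiplying by $|v|^{1/2}$ gives a function of $L^2$ norm $C\theta^{-1/2}$, which is integrable in $\theta$.

Lemma A.1 bounds the remaining operators, so $M_k\le C$. Take $k=\lfloor m/2\rfloor$. ∎

**Lemma A.3.** Let $P_0$ be the law of a standard Gaussian family indexed by a separable Hilbert space $\mathcal H$. Let $P_1$ be Gaussian with mean in $\mathcal H$ and covariance $\Sigma$. Suppose $\Sigma-\mathrm{Id}$ is Hilbert–Schmidt and $c\le\Sigma\le1+\varepsilon$, with $0<\varepsilon<1$. Then there is a constant $C$ such that $P_1(E)\le CP_0(E)^{1-\varepsilon}$ for every event $E$.

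*Proof.* This is the usual Feldman–Hájek computation. Diagonalize $\Sigma$, with eigenvalues $1+h_i$ and mean coordinates $\mu_i$. For $r=1/\varepsilon$, the $r$-th moment of $dP_1/dP_0$ is
$$\prod_i(1+h_i)^{(1-r)/2}\big(1-(r-1)h_i\big)^{-1/2}\exp\frac{r(r-1)\mu_i^2}{2(1-(r-1)h_i)}.$$
Each factor is finite and equals $1+O(h_i^2+\mu_i^2)$, so the product converges. Apply Hölder's inequality. ∎

*Proof of Theorem 6.2.* **Step 1: the covariance.** The process $f_0(e(t))$ has covariance $\Gamma(|t-s|)$, where $\Gamma=\cos\chi^{\circ L}$ is smooth on $[0,\pi]$. Since $\chi(t)=t-t^2/(3\pi)+O(t^3)$,
$$\Gamma(t)=1-\frac{t^2}2+\frac{Lt^3}{3\pi}+O(t^4).$$
The paths are therefore $C^1$. Their distributional second derivative has covariance $\gamma^2\delta(t-s)+\Gamma''''(|t-s|)$, with $\gamma^2=4L/\pi$.

Let $F(t)=f_T(e(t))$. Training adds a combination of the $C^2$ functions $K(e(t),x_i)$, with coefficients affine in $(f_0(x_i))_i$. On $\mathcal H=\mathbb R^2\oplus L^2[0,\Theta]$, consider the Gaussian family
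$$\mathcal L_{\alpha,\beta,h}(F)=\alpha F(0)+\beta F'(0)+\gamma^{-1}\int h\,dF'.$$
It determines $F$, and its mean lies in $\mathcal H$. Its covariance $\Sigma$ differs from $\mathrm{Id}$ by a bounded integral kernel and a finite-rank operator. Thus $\Sigma-\mathrm{Id}$ is Hilbert–Schmidt.

**Step 2: nondegeneracy.** The function $\cos\chi(\arccos u)$ has value $1/\pi$ and slope $1/2$ at zero, and second derivative $1/(\pi\sqrt{1-u^2})$. It and all its iterates therefore have nonnegative Taylor coefficients, which are positive in every even degree. Hence a linear functional of $f_0$ with variance zero annihilates all even polynomials on the sphere, and so all even smooth functions.

The union of the arc and the training inputs is disjoint from its reflection through the origin. A distribution supported there that annihilates all even functions must vanish. In particular, $(f_0(x_i))_i$ is nondegenerate. So is $(f_T(x_i))_i$, since condition 3 of Assumption 6.1 makes each update invertible.

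Suppose $\mathcal L=\mathcal L_{\alpha,\beta,h}$ satisfies $\operatorname{Var}\mathcal L(F)=0$. Up to a constant, $\mathcal L(F)=(\mathcal L-\sum_ib_i\delta_{x_i})(f_0)$ for some numbers $b_i$. The preceding argument gives $\mathcal L=\sum_ib_i\delta_{x_i}$. Then $\mathcal L(F)=\sum_ib_if_T(x_i)$, which forces $b=0$ and $\mathcal L=0$.

Thus $\Sigma$ is injective. Compactness of $\Sigma-\mathrm{Id}$ gives $\Sigma\ge c_0$ for some $c_0\in(0,1)$. By the Feldman–Hájek theorem, the law of $F$ is equivalent to $P_0$. Under $P_0$, the process is $\gamma$ times an integrated Brownian motion, with an independent Gaussian initial state. By Sard's theorem in one dimension, its zeros are almost surely simple. Hence $R-1$ is almost surely the number of zeros of $F$.

**Step 3: the lower bound.** Restrict $F$ to $[0,\ell]$, and let $\Sigma_{00}$ be the covariance of $(F(0),F'(0))$. By compactness, the restricted covariance differs from $\Sigma_{00}\oplus\mathrm{Id}$ by $o(1)$ in norm as $\ell\to0$. Let $P_*$ be the centered Gaussian law with the latter covariance.

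For small $\ell$, standardize the law of $F$ and apply Lemma A.3 to obtain $P_*(E)\le C\,\mathbb P(F\in E)^{1-\varepsilon}$. By Lemma 5.5 and scaling, $P_*$ gives probability at least $2^{-m-o(m)}$ to $m$ or more sign changes. Hence
$$\liminf_{m\to\infty}\frac1m\log_2\mathbb P(R>m)\ge-\frac1{1-\varepsilon}.$$

**Step 4: the upper bound.** Given a partition of $[0,\Theta]$, let $\Pi$ project onto the sum of $\mathbb R^2$ and its step functions. By compactness, $\|(\mathrm{Id}-\Pi)(\Sigma-\mathrm{Id})\|\to0$ as the mesh tends to zero. For a fine enough partition,
$$\Sigma'=\Sigma-\Pi(\Sigma-c_0)\Pi=c_0\Pi+(\mathrm{Id}-\Pi)+o(1)$$
therefore satisfies the assumptions of Lemma A.3.

The subtracted operator is positive semidefinite. So $F$ has the law of an independent sum $\tilde F+\varphi$, where $\tilde F$ has covariance $\Sigma'$, and $\varphi$ is $C^1$ and quadratic on each interval. Conditioning on $\varphi$ gives
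$$\mathbb P(F\in E)\le C\sup_\varphi P_0(X+\varphi\in E)^{1-\varepsilon}.\tag{8}$$

Remove an initial piece of length $\delta$ from every interval except the first. Under $P_0$, given the past at the start of an interval, the state at the start of its retained part has density at most $C(\delta)$. For the first interval, the initial state already has bounded density. By Lemma A.2, the zero count in each retained part has conditional tail at most $C(n+1)2^{-n}$, uniformly in the past and in $\varphi$.

The total retained count $Z'$ thus satisfies $\sup_\varphi\mathbb E_0s^{Z'}<\infty$ for every $1<s<2$. By (8), the corresponding count for $F$ satisfies $\mathbb P(Z'\ge n)\le Cs^{-(1-\varepsilon)n}$.

Finally, choose $J$ sufficiently fine partitions with pairwise distinct interior breakpoints. Take $\delta$ so small that all removed pieces are disjoint. If $F$ has at least $m$ zeros, one of the partitions retains at least $(1-1/J)m$ of them. Therefore
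$$\limsup_{m\to\infty}\frac1m\log_2\mathbb P(R>m)\le-(1-\varepsilon)(1-1/J)\log_2s.$$
Let $s\to2$, $J\to\infty$ and $\varepsilon\to0$. Together with Step 3, this proves the theorem. ∎
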